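# A SHORT CONVERGENCE PROOF FOR THE AOR-LIKE MATRIX SPLITTING ITERATION METHOD FOR GENERALIZED ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin recently gave an explicit domain of parameters in which an AOR-like matrix splitting iteration for the generalized absolute value equation converges. The original proof uses a three-by-three comparison matrix and distinguishes eight cases. We give a short proof of the full theorem that needs neither. Merging the two auxiliary vectors turns the method into a relaxed iteration for a single map, and one scalar inequality then guarantees convergence. The argument also proves that the equation has a unique solution under Lin's hypotheses, and that the lower bounds on the acceleration parameter $r$ can be replaced by $r>0$.

**Keywords** Generalized absolute value equation, AOR-like iteration, contraction mapping, convergence domain.

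**MSC(2010)** 65F10, 65H10.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) asks for a vector $x\in\mathbb R^n$ with

$$Ax-B|x|=b. \tag{1.1}$$

It goes back to Rohn [7] and includes the linear complementarity problem. The case $B=I$ is known as the absolute value equation (AVE).

Many methods for (1.1) are based on splitting and relaxation. Ke and Ma [3] treated $|x|$ as a second unknown and obtained an SOR-like iteration for AVE. Liu, Luo, Chen and Han [6, Theorem 3.1] showed that it converges when $\|A^{-1}\|_2<1$ and the relaxation parameter satisfies $0<\omega<2/(1+\|A^{-1}\|_2^{1/2})$. Li, Chen and Han [4, Theorem 1] gave convergence conditions for a broad family of two-block schemes for GAVE. Both analyses estimate the eigenvalues of a two-by-two comparison matrix.

More recently, Lin [5] combined a splitting $A=M-N$ with the accelerated overrelaxation (AOR) technique of Hadjidimos [2]. The resulting method has three vector unknowns and two parameters $\omega$ and $r$. The main result, [5, Theorem 2.2], is an explicit convergence domain for $(\omega,r)$. To prove it, Lin bounds the errors by a three-by-three matrix $T(\omega,r)$, solves $\|T(\omega,r)\|_\infty<1$ in eight cases, and assembles the resulting regions. We know of no other proof.

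The proof given here rests on two observations. First, the auxiliary vectors influence $x$ only through one combination, which obeys a recurrence of its own. This gives a scalar convergence criterion in which $r$ appears only through $\max\{r,\omega\}$. Second, Lin's bounds on $\omega$ and upper bounds on $r$ are one inequality, evaluated at $\omega$ and at $r$. Evaluating it at the larger of the two gives the criterion. The only outside result needed is Banach's fixed point theorem.

Several ingredients are not new. The map we use defines the splitting iteration of Zhou, Wu and Li [8], and its contraction condition appears in [4, Corollary 3]. Weighted maximum norms are a standard tool [1], and a weighted norm of two error components was already used in [3]. Our criterion is an analogue, for Lin's method, of the conditions in [4, 6].

Section 2 contains the proof and two corollaries. Section 3 compares the criterion with Lin's domain and examines its sharpness. Section 4 concludes the paper.

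**Notations.** The absolute value of a vector is taken entry by entry. As in [5], $\|\cdot\|$ is a fixed choice of the $1$-, $2$- or $\infty$-norm, together with the induced matrix norm. We write $\rho(\cdot)$ for the spectral radius and $I$ for the identity matrix.

## 2. Main results

Throughout, $A=M-N$ with $M$ non-singular. We begin by recalling the method.

**Method 2.1** ([5]). Fix $\omega>0$ and $r>0$. Starting from arbitrary $x^{(0)},z^{(0)},y^{(0)}\in\mathbb R^n$, set, for $k\ge0$,

$$\begin{cases}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(z^{(k)}+By^{(k)}+b),\\
z^{(k+1)}=(1-\omega)z^{(k)}+rNx^{(k+1)}+(\omega-r)Nx^{(k)},\\
y^{(k+1)}=(1-\omega)y^{(k)}+r|x^{(k+1)}|+(\omega-r)|x^{(k)}|.
\end{cases}\tag{2.1}$$

The solutions of (1.1) are exactly the fixed points of

$$F(x):=M^{-1}(Nx+B|x|+b).$$

Put $q:=\|M^{-1}N\|+\|M^{-1}B\|$. The entrywise inequality $\big||x_i|-|x_i'|\big|\le|x_i-x_i'|$ gives $\big\||x|-|x'|\big\|\le\|x-x'\|$, and hence

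$$\|F(x)-F(x')\|\le q\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^n. \tag{2.2}$$

We also put

$$m:=1-|1-\omega|,\qquad h:=r+|\omega-r|=2\max\{r,\omega\}-\omega.$$

These numbers satisfy

$$m\le1,\qquad m\le\omega\le\max\{r,\omega\}\le h. \tag{2.3}$$

**Theorem 2.1.** *Suppose that $r>0$, $0<\omega<2$ and*

$$q\,\omega h<m^2. \tag{2.4}$$

*Then GAVE (1.1) has a unique solution $x^*$. For any starting vectors, the iterates of Method 2.1 satisfy $\|x^{(k)}-x^*\|=O(\lambda^k)$ for some $\lambda\in(0,1)$.*

**Proof.** Since $0<m\le\omega\le h$, condition (2.4) forces $q<1$. By (2.2) and Banach's theorem, $F$ has a unique fixed point $x^*$.

Let $v^{(k)}:=M^{-1}(z^{(k)}+By^{(k)}+b)$. The coefficients $1-\omega$, $r$ and $\omega-r$ add up to $1$, so (2.1) gives

$$\begin{cases}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega v^{(k)},\\
v^{(k+1)}=(1-\omega)v^{(k)}+rF(x^{(k+1)})+(\omega-r)F(x^{(k)}).
\end{cases}\tag{2.5}$$

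By (2.4), we can choose $c$ with $qh/m<c<m/\omega$. Then

$$\lambda:=1-m+\max\{\omega c,\ qh/c\}\in(0,1).$$

Set $E_k:=\max\{\|x^{(k)}-x^*\|,\ \|v^{(k)}-x^*\|/c\}$. Subtracting $x^*$ from the first line of (2.5), we find

$$\|x^{(k+1)}-x^*\|\le(1-m+\omega c)E_k\le\lambda E_k.$$

Thus both $x^{(k)}$ and $x^{(k+1)}$ lie within $E_k$ of $x^*=F(x^*)$. The second line of (2.5) and (2.2) now give

$$\|v^{(k+1)}-x^*\|\le(1-m)cE_k+qhE_k\le\lambda cE_k.$$

Therefore $E_{k+1}\le\lambda E_k$, and $\|x^{(k)}-x^*\|\le\lambda^kE_0$. □

The next statement is Lin's main theorem, with unique solvability added to the conclusion.

**Theorem 2.2** ([5, Theorem 2.2]). *Write*

$$\eta:=\|M^{-1}\|+\|M^{-1}B\|,\qquad\theta:=\max\{\|N\|,1\},\qquad
\widehat\omega:=\frac{\theta-1+\sqrt{(1-\theta)^2+8\theta(1+\eta)}}{2\theta(1+\eta)}.$$

*Assume that $\eta<1$, that $\|N\|<1/\eta$, and that the parameters of Method 2.1 satisfy either*

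$$\text{(1)}\quad\frac{\theta-1}{\theta(1-\eta)}<\omega\le1,\qquad\frac{\theta-1}{\theta(1-\eta)}<r<\frac{\omega(1+\theta)}{\theta[2+\omega(\eta-1)]},$$

*or*

$$\text{(2)}\quad1<\omega<\widehat\omega,\qquad\frac{\omega(\theta+1)-2}{\theta[2-\omega(1+\eta)]}<r<\frac{2+\omega(\theta-1)}{\omega\theta(1+\eta)}.$$

*Then GAVE (1.1) has a unique solution, and $x^{(k)}$ converges to it for any starting vectors.*

**Proof.** We first observe that the inequality

$$\theta s(2-m+\omega\eta)<\theta\omega+m \tag{2.6}$$

holds for both $s=r$ and $s=\omega$.

Under (1), $m=\omega$ and (2.6) reads $\theta s[2+\omega(\eta-1)]<\omega(1+\theta)$. At $s=r$ this is the upper bound on $r$. At $s=\omega$ it is $\theta-1<\theta\omega(1-\eta)$, the lower bound on $\omega$.

Under (2), $m=2-\omega$ and (2.6) reads $\theta s\omega(1+\eta)<2+\omega(\theta-1)$. At $s=r$ this is again the upper bound on $r$. At $s=\omega$ it holds because $\omega$ lies between $0$ and the positive root $\widehat\omega$ of $\theta(1+\eta)t^2-(\theta-1)t-2$.

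Now take $s=\max\{r,\omega\}$. Since $2s-\omega=h$, inequality (2.6) becomes

$$\theta h-m<\theta s(m-\omega\eta).$$

The left side is non-negative by (2.3) and $\theta\ge1$. Hence $m>\omega\eta\ge0$, and in particular $0<\omega<2$. Using $m\le1$ on the left and $s\le h$ on the right, we obtain

$$m(\theta h-m)<\theta h(m-\omega\eta),\qquad\text{that is,}\qquad\theta\eta\,\omega h<m^2.$$

Since $q\le\|M^{-1}\|\,\|N\|+\|M^{-1}B\|\le\theta\eta$, Theorem 2.1 applies. □

**Remark 2.1.** The lower bounds on $r$ in (1) and (2) were not used. Both can be replaced by $r>0$.

The remaining results are not needed for Theorem 2.2. The first shows that Theorem 2.1 also contains Lin's other theorem, the spectral radius test [5, Theorem 2.1].

**Corollary 2.1.** *For $\omega,r>0$, let $\alpha=\|M^{-1}\|$, $\beta=\|M^{-1}B\|$, $\nu=\|N\|$, $a=|1-\omega|$, $d=ra+|\omega-r|$ and*

$$T=T(\omega,r)=\begin{pmatrix}a&\omega\alpha&\omega\beta\\ d\nu&a+\omega r\alpha\nu&\omega r\beta\nu\\ d&\omega r\alpha&a+\omega r\beta\end{pmatrix}.$$

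*If $\rho(T)<1$, then the conclusions of Theorem 2.1 hold.*

**Proof.** The entries of $T$ are non-negative, so $a^k\le(T^k)_{11}\to0$. Thus $m=1-a>0$, which means $0<\omega<2$. The function $t\mapsto\det(I-tT)$ equals $1$ at $t=0$ and has no zero in $[0,1]$, so $\det(I-T)>0$. Subtract $r\nu$ times the first row of $I-T$ from the second row, and $r$ times the first row from the third. As $d+rm=h$, this gives

$$0<\det\begin{pmatrix}m&-\omega\alpha&-\omega\beta\\-h\nu&m&0\\-h&0&m\end{pmatrix}=m\big[m^2-(\alpha\nu+\beta)\omega h\big].$$

Since $q\le\alpha\nu+\beta$, condition (2.4) follows. □

For the SOR-like choice $r=\omega$, we recover the interval of [6, Theorem 3.1], now for a general splitting.

**Corollary 2.2.** *If $q<1$, $r=\omega$ and $0<\omega<2/(1+\sqrt q)$, then the conclusions of Theorem 2.1 hold.*

**Proof.** Here $0<\omega<2$ and $h=\omega$. Condition (2.4) reads $\omega\sqrt q<\min\{\omega,2-\omega\}$, which holds by assumption. □

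## 3. Numerical examples

Both examples can be checked by hand.

**Example 3.1** (Linear complementarity problem). Take the test problem of [5, Example 3.1] with $\mu=4$ and $n=400$. Use the $\infty$-norm and the splitting $M=\frac12(A+A^{\mathrm T})$, $N=\frac12(A^{\mathrm T}-A)$. The row sums of these matrices give

$$\|M-16I\|=4,\qquad\|N\|=2,\qquad\|B\|=4.$$

By the Neumann series, $\|M^{-1}\|\le1/12$, so $q\le1/2$.

With the values $\theta=2$ and $\eta\approx0.4167$ reported in [5], Theorem 2.2 confines $\omega$ to approximately $(0.857,\,1.035)$. Theorem 2.1 gives convergence whenever $0<\omega\le1$ and $0<r<3\omega/2$. For $r=\omega$, Corollary 2.2 gives convergence for $0<\omega<4-2\sqrt2\approx1.172$.

Thus the sharpness discussed in [5] concerns the test $\|T(\omega,r)\|_\infty<1$. The method itself can converge on a larger domain.

**Example 3.2** (Sharpness of the criterion). In two parameter ranges, Theorem 2.1 already fails if equality is allowed in (2.4). We take $n=1$.

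For $0<r\le\omega\le1$, condition (2.4) says $q<1$. The data $M=N=1$, $B=0$, $b=1$ have $q=1$, and (1.1) has no solution.

For $1\le\omega<2$ and $r\ge\omega$, take

$$M=1,\qquad N=-\frac{(2-\omega)^2}{\omega(2r-\omega)},\qquad B=b=0.$$

Then $q\omega h=m^2$, and the only solution of (1.1) is $0$. The sequences

$$x^{(k)}=(-1)^k,\qquad z^{(k)}=-\frac{2-\omega}{\omega}(-1)^k$$

satisfy the first two lines of (2.1), in which $y^{(k)}$ plays no role because $B=0$. Hence the method does not converge from these starting values.

## 4. Conclusions

Lin's convergence theorem follows from the two-vector recurrence (2.5) and the scalar inequality (2.6), without a comparison matrix or the eight-case analysis. Under the same hypotheses, the proof gives unique solvability, and it remains valid when the lower bounds on $r$ are replaced by $r>0$.

The bound on $q$ in (2.4) is best possible for $0<r\le\omega\le1$, and for $1\le\omega<2$ with $r\ge\omega$. We have not determined the best bound for the other parameter values.
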